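# The Limits of Self-Sequencing in Asynchronous Threshold Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Orponen showed that sequentially updated threshold logic networks can be simulated by networks that sequence their own updates, once properly initialized. We ask how much of this survives when all configurations are taken into account. Call the largest number of units that are unstable in any one configuration the *contention* of a network.

Every cyclically updated network of $n$ units without self-connections can be simulated by an asymmetric network with $4n$ units and contention 1. In contrast, a Hopfield net (symmetric weights, nonnegative self-connections) with $S$ units and contention $k$ converges within $S^{O(k^3)}$ sequential changes, whatever its weights. If its updates commute in all configurations, no unit changes twice. Conversely, for $k\ge3$, contention $k$ and $4n+O(kt^{1/(k-2)})$ units suffice for a Hopfield net to simulate $t$ update cycles.

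At polynomial size and bounded contention, asymmetric nets therefore recognize PSPACE/poly, and Hopfield nets exactly P/poly. If each self-connection exceeds half the magnitude of every other weight at its unit, the convergence bound improves to $S^{O(k)}$, and this exponent is of optimal order for $3\le k\le\sqrt S$.

## 1 Introduction

The known ways of freeing a threshold logic network from a global update schedule depend on another global act, the initialization of the control units. Orponen [13] simulates a cyclically updated network of $n$ units by an asymmetric network of $4n$ units that is "self-sequencing": during the computation, at most one unit at a time is able to change. He simulates $t$ steps of a symmetric network by a symmetric one with $6n+O(\log nt)$ units, built around Haken's counter [7]. Together with [12], this gives polynomial-size asynchronous nets of either type the power of PSPACE/poly. In both cases, the irrelevance of the update order is established only along the intended computations.

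For general automata networks more is known. Gács [5] studies rules whose updates commute in *every* configuration, and shows how any local rule embeds in such a rule over a larger state set. (See [1, 11] for related simulations.) Commutativity is the all-configurations form of the semimodularity of asynchronous circuits [10]. The same concern arises in models of interacting hysteretic elements, where a state with two unstable elements is treated as a race condition [19]. It is thus natural to ask whether Orponen's two theorems can be strengthened to cover all configurations.

In this paper we show that the first can and the second cannot. The asymmetric simulation can be made self-sequencing in every configuration, with no increase in size (Theorem 1). A commutative Hopfield net, however, makes at most one change per unit (Theorem 3). Our main result is that tolerating some simultaneous instability helps only gradually. A Hopfield net with $S$ units, at most $k$ of which are ever unstable together, converges in $S^{O(k^3)}$ changes (Theorem 4). We complement this with a simulation that runs for $S^{\Omega(k)}$ changes when $3\le k\le\sqrt S$ (Theorem 5). For nets with strong self-connections the two exponents agree up to a constant factor. In general a polynomial gap in $k$ remains.

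Earlier convergence bounds depend on the size of the weights [4] or on the connection graph. For instance, local search for maximum cuts takes quadratically many steps on cubic graphs [15] and can take exponentially many at degree four [9]. We know of no earlier bound in terms of the number of unstable units. The resulting separation also contrasts with the parallel model, where symmetric nets simulate convergent asymmetric ones at linear cost [17]. For a survey of the area, see [16].

## 2 Preliminaries

A network has $S\ge2$ units with states $x_i=\pm1$, weights $w_{ij}$ and thresholds $\theta_i$. Write
$$h_i=w_{ii},\qquad f_i(x)=\sum_{j\ne i}w_{ij}x_j-\theta_i .$$
An update sets $x_i$ to the sign of $h_ix_i+f_i(x)$. By lowering the thresholds slightly we may assume that this quantity is never zero. Thus a unit in state $-\sigma$ is *unstable*, meaning that an update would change it, exactly when
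$$\sigma f_i(x)>h_i. \tag{1}$$
A *run* is a sequence of configurations in which each *step* changes one unstable unit. The *contention* is the maximum number of unstable units over all $2^S$ configurations. A network is *commutative* if, in every configuration, changing one unstable unit leaves all other unstable units unstable. Contention 1 implies commutativity.

A unit can equally be specified by a linear form and two levels. It rises when the form exceeds the *rising level* and falls when the form is below the *falling level*. The difference of the levels plays the role of $2h_i$. In constructions we let some units take the values $0,1$. This affine change of variables preserves symmetry and the sign of $h_i$.

A *Hopfield net* has $w_{ij}=w_{ji}$ and $h_i\ge0$. By (1), a change of unit $i$ increases
$$\Phi(x)=\sum_{i<j}w_{ij}x_ix_j-\sum_i\theta_ix_i$$
by more than $2h_i$, so no run repeats a configuration [8].

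The condition $h_i\ge0$ is harmless for terminating computations. If all runs from some configuration of a symmetric net are finite, then in these runs no unit is unstable just after its own change. Hence every change satisfies $\sigma f_i>|h_i|$. Replacing each $h_i$ by $|h_i|$ therefore preserves these runs, and it does not increase the contention.

The network $N$ to be simulated has $n$ units with states $0,1$ and, as in the theorems of [13], no self-connections. It need not be symmetric. A *sweep* updates $p=1,\dots,n$ in turn, setting $x_p=1$ if $\sum_{j\neq p}u_{pj}x_j>\eta_p$ and $x_p=0$ otherwise. Again we assume that equality never occurs. Fix a number $W$ with
$$W>|\eta_p|+\sum_j\bigl(|u_{pj}|+|u_{jp}|\bigr)\quad\text{for all }p.$$

Both simulations keep two copies of the state, in the spirit of the doubling construction [2, 18]. There are *data units* $y_p^+,y_p^-\in\{0,1\}$, and for $\sigma=\pm$ we put
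$$H_p^\sigma=\sum_{j<p}u_{pj}y_j^\sigma+\sum_{j>p}u_{pj}y_j^{-\sigma}.$$
A *$\sigma$-pass* does two things, in either order, for $p=1,\dots,n$ in turn. It clears $y_p^{-\sigma}$, and it raises $y_p^\sigma$ if $H_p^\sigma>\eta_p$.

Every $\sigma$-pass ends with $y^{-\sigma}=0$. If it starts with $y^{-\sigma}=x$ and $y^\sigma=0$, it ends with $y^\sigma$ equal to the result of one sweep from $x$. Alternating passes therefore simulate $N$.

## 3 Asymmetric Nets

We use a control ring all of whose states are meaningful, an idea familiar from Dijkstra's self-stabilizing rings [3]. Take control units $c_1,\dots,c_{2n}\in\{\pm1\}$. Say that *phase* $(1,\sigma)$ holds if all of them equal $-\sigma$. For $i\ge2$, phase $(i,\sigma)$ holds if $c_1=\dots=c_{i-1}=\sigma$ and $c_i=-\sigma$. In every configuration exactly one phase holds.

Put $G_1=-\sum_j c_j$ and $g_1=2n$. For $i\geq 2$ put $G_i=c_1+\dots+c_{i-1}-c_i$ and $g_i=i$. Then $\sigma G_i=g_i$ in phase $(i,\sigma)$, and $\sigma G_i\le g_i-2$ otherwise.

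Let $Q$ be a linear form in the data with $|Q|<3W$, let $|a|,|b|\le W$, and let $\tau=\pm1$. Consider a unit with form $2W\tau G_i+Q$, rising level $2Wg_i+a$ and falling level $-2Wg_i+b$. It can rise exactly when phase $(i,\tau)$ holds and $Q>a$. It can fall exactly when phase $(i,-\tau)$ holds and $Q<b$. If the unit occurs in its own form, that term is part of its self-connection.

Assign the index $i=2p-1$ to $y_p^+$ and $i=2p$ to $y_p^-$. For $y=y_p^\tau$ with index $i$, apply this device twice:

| variable | $Q$ | $a$ | $b$ |
|---|---|---|---|
| $y$ | $H_p^\tau$ | $\eta_p$ | $W$ |
| $\tau c_i$ | $2Wy-H_p^\tau$ | $-\eta_p$ | $W$ |

In the phases $(i,\pm)$, only $y$ and $c_i$ can be unstable.

- In phase $(i,\tau)$, unit $y$ is unstable exactly when $y=0$ and $H_p^\tau>\eta_p$. Unit $c_i$ is unstable exactly in the remaining cases.
- In phase $(i,-\tau)$, unit $y$ is unstable exactly when $y=1$, and $c_i$ exactly when $y=0$.

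A phase $(i,\sigma)$ thus ends within two steps, with the change of $c_i$. The next phase is $(i',\sigma)$ for some $i'>i$, or else $(1,-\sigma)$. So from any configuration the control units become equal within $4n$ steps. From then on the phases occur in numerical order with alternating signs, and each round of phases performs a pass. The first complete pass clears one copy of the data. We have proved:

**Theorem 1.** *Let $N$ have $n$ units and no self-connections. There is an asymmetric network $N'$ of $4n$ units in which every configuration has exactly one unstable unit. Started with $y^-=x$, $y^+=0$ and all $c_i=-1$, it simulates $N$ from $x$, using at most $4n$ steps per sweep. Started in any configuration, it is simulating some computation of $N$ after at most $8n$ steps.*

As in [13], halting requires a termination signal. Suppose unit $p$ of $N$ turns on and stays on when the computation is over. Append to the ring a unit $c_{2n+1}$ that changes unconditionally in phase $(2n+1,-)$, but in phase $(2n+1,+)$ only if $y_p^+=0$. The network then halts after the signal appears, and its contention is still 1.

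One might prefer the stable states of $N'$ to correspond to those of $N$ with no such signal. With polynomial size and weights, this can force contention $\Omega(n/\log n)$. Let $N$ consist of $r$ pairs $a_i,b_i$ in which each unit copies its partner, so that $N$ is stable exactly when $a=b$. The following is a rank argument of the kind used in communication complexity.

**Theorem 2.** *Let $N'$ have $S$ units, contention $k$, and integer weights with $\sum_j|w_{ij}|\le V$ for all $i$, where $V\geq1$. Suppose that an assignment $(a,b)$ to $2r$ designated units extends to a stable configuration exactly when $a=b$. Then $(6SV)^k\ge2^r$.*

*Proof.* Fix all states other than $a$. Whether unit $i$ is unstable depends only on its weighted input from the $a$-units and, if it is itself an $a$-unit, on its own state. This divides the values of $a$ into at most $2(2V+1)\le6V$ classes, which do not depend on the fixed states. The indicators of these classes, for all $i$, span a space $U$ of dimension at most $6SV$ that contains the constants.

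The number $\nu(a)$ of unstable units belongs to $U$. The indicator of stability is $\prod_{i=1}^k(1-\nu/i)$, so it lies in the span of the $k$-fold products from $U$. That span has dimension at most $(6SV)^k$. For each $b$, some choice of the remaining states makes this indicator equal to 1 at $a=b$ and 0 elsewhere. These $2^r$ functions are linearly independent. ∎

## 4 Symmetric Nets

### Commutative nets

Suppose that in a run of a Hopfield net, unit $v$ changes to $\sigma$ and later back. After the first change $\sigma f_v>h_v$, and before the second $\sigma f_v<-h_v\le h_v$. Consider the first step in between that brings $\sigma f_v$ below $h_v$. It starts from some configuration $x$ with $x_v=\sigma$ and changes some unit $j\ne v$ to a state $\tau$. Since it lowers $\sigma f_v$, we have $\sigma\tau w_{vj}<0$.

Let $\tilde x$ be $x$ with $v$ reset to $-\sigma$. Then $v$ is unstable in $\tilde x$. So is $j$, since by symmetry
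$$\tau f_j(\tilde x)=\tau f_j(x)-2\sigma\tau w_{vj}>\tau f_j(x)>h_j.$$
But changing $j$ in $\tilde x$ makes $v$ stable. Hence:

**Theorem 3.** *In a commutative Hopfield net, and in particular in one of contention 1, no unit changes twice in a run.*

### Nets of limited contention

Now let a Hopfield net have $S$ units and contention $k\ge1$. From a long run we shall extract many disjoint groups of units, each of which can be arranged to destabilize one of its members. We then show that more than $k$ of them can be made to do so at once.

For a set $A$ of units, write $w_j(A)=\sum_{l\in A\setminus\{j\}}|w_{jl}|$. Call unit $j$ *weak* if $2h_j\le|w_{jl}|$ for some $l\ne j$, and *strong* otherwise. Let $X$ be the set of weak units and $s=|X|$.

**Lemma 1.** $s\le4k$.

*Proof.* Let $j$ be weak, with $l$ as in the definition. Reversing $x_l$ changes $f_j$ by at least $2h_j$, so $|f_j|>h_j$ in at least half of all configurations. Since $f_j$ does not depend on $x_j$, unit $j$ is unstable in at least a quarter of them. The average number of unstable units is therefore at least $s/4$. ∎

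A *probe* at a configuration $z$ is a triple $(B,j,\sigma)$, where $B$ is a set of strong units, $j\in B$ and $\sigma=\pm1$, such that

- **(P1)** $\sigma f_j(x)>h_j$ for some $x$ that agrees with $z$ outside $B$;
- **(P2)** $w_j(B\cup X)>h_j$.

Probes are *disjoint* if their sets $B$ are.

**Lemma 2.** *If some run has more than $2^s(10S^3)^m$ configurations, then there are $m$ disjoint probes at a common configuration.*

*Proof.* Take the assignment to $X$ that occurs most often in the run, and *mark* the configurations that have it. More than $(10S^3)^m$ are marked. Number the strong units $1,2,\dots$ in nondecreasing order of $h_j$. A segment of the run is *$r$-bounded* if no strong unit numbered above $r$ changes in it. We prove the following claim.

*Let $I$ be an $r$-bounded segment with more than $10S^3$ marked configurations. Then for some $r'<r$, an $r'$-bounded subsegment contains at least a fraction $1/(10S^3)$ of them. Moreover, some triple $(\{r'+1,\dots,r\},j,\sigma)$ is a probe at every marked configuration of $I$.*

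Applying the claim $m$ times gives nested segments and $m$ disjoint triples. All of these are probes at any marked configuration of the last segment, which proves the lemma.

To prove the claim, put $K=4S^2+S$, so that $(S+1)K\le10S^3$. Cut $I$ at the steps of those units that change exactly once in $I$. Of the at most $S+1$ pieces, take one with the most marked configurations. Trim it to a segment $I'$ whose first and last configurations $a,b$ are marked.

The segment $I'$ has more than $K$ marked configurations. They are distinct and agree on $X$, so strong units make at least $K$ changes in $I'$. Let $r'$ be the largest number such that the strong units numbered $r'$ or higher make at least $K$ changes in $I'$. Put
$$\mu=h_{r'}>0,\qquad Y=\{1,\dots,r'\},\qquad B=\{r'+1,\dots,r\}.$$
The units of $B$ make fewer than $K$ changes in $I'$. Cutting there leaves at most $K$ pieces, all $r'$-bounded, and one of them is the required subsegment.

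It remains to find the probe. Since the units of $Y$ are strong and the weights are symmetric,
$$|w_{jl}|<2\mu\quad\text{whenever $j\neq l$ and one of $j,l$ lies in }Y. \tag{2}$$
Let $D\subseteq Y\cup B$ be the set of units on which $a$ and $b$ differ. As $\Phi$ is quadratic,
$$\Phi(b)-\Phi(a)=\sum_{j\in D}b_j\bigl(f_j(a)+f_j(b)\bigr).$$
On the other hand, set aside one change in $I'$ of each unit of $D$. At least $K-S=4S^2$ changes of units with $h_j\ge\mu$ remain, so
$$\Phi(b)-\Phi(a)>2\sum_{j\in D}h_j+8S^2\mu .$$
Comparing the two, we find $j\in D$ and $c\in\{a,b\}$ such that, with $\sigma=b_j$,
$$\sigma f_j(c)>h_j+4S\mu. \tag{3}$$

Unit $j$ changes in $I'$, so it changes at least twice in $I$. Hence $\sigma f_j(c')<-h_j$ for some configuration $c'$ of $I$. Since $c$ and $c'$ agree outside $X\cup Y\cup B$, inequality (3) gives
$$w_j(X\cup Y\cup B)>h_j+2S\mu .$$
By (2) this is impossible for $j\in Y$. Thus $j\in B$, and in particular $r'<r$. Also by (2) we have $w_j(Y)<2S\mu$, and (P2) follows.

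Finally, any marked configuration $z$ of $I$ agrees with $c$ outside $Y\cup B$. Replacing the states of $Y$ in $c$ by those in $z$ changes $f_j$ by less than $4S\mu$. Together with (3), this gives (P1). ∎

**Lemma 3.** *No configuration has $(4k+s+1)(8ks+1)$ disjoint probes.*

*Proof.* Suppose that $z$ has this many, and put $d=8ks$. For a probe $(B,j,\sigma)$, call $v\in X$ *opposed* if $\sigma w_{jv}z_v<0$. Let $\beta$ be the sum of $|w_{jv}|$ over the opposed units. A *backing* of the probe is a collection of at most $d$ other probes whose sets have a union $C$ with $w_j(C)\ge2\beta$. If $\beta=0$, the empty collection is a backing.

As long as some remaining probe has a backing among the remaining probes, select it, and remove it together with its backing.

*Case 1: at least $4k+1$ probes are selected.* For each selected probe let $A=B\cup C$. These sets are disjoint from each other and from $X$. Choose an assignment $\xi$ to $A$ with $\xi_j=-\sigma$ and $\sigma w_{jl}\xi_l=|w_{jl}|$ for the other $l\in A$. Form a random configuration by giving each $A$ the states $\pm\xi$ and giving $X$ the states $\pm z|_X$, with independent fair signs. All other units keep their states from $z$.

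Fix one selected probe and the signs of all the others. Let $x^+$ be the configuration in which its own sign and that of $X$ are both positive. Let $x^-$ be the one in which both are negative. By (P2),
$$\sigma f_j(x^+)-\sigma f_j(x^-)=2w_j(A)+2\bigl(w_j(X)-2\beta\bigr)\ge2w_j(B\cup X)>2h_j.$$
So $\sigma f_j(x^+)>h_j$ or $-\sigma f_j(x^-)>h_j$. Since $x_j^+=-\sigma$ and $x_j^-=\sigma$, unit $j$ is unstable in one of the two. It is therefore unstable with probability at least $1/4$. The expected number of unstable units exceeds $k$, a contradiction.

*Case 2: at most $4k$ probes are selected.* At least $(s+1)(d+1)$ probes remain, and none has a backing among them. Each therefore has $\beta>0$, so $s\ge1$, and each has an opposed unit $v$ with $|w_{jv}|\ge\beta/s$. Choose $d+1$ remaining probes that share the same such $v$, and keep each independently with probability $1/(4s)$.

Starting from $z$, reverse $v$. On the set $B$ of each kept probe install the states given by (P1), with $x_j=-\sigma$. Consider a kept probe, and let $C'$ be the union of the other kept sets. Then
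$$\sigma f_j>h_j+2\beta/s-2w_j(C').$$
The other $d$ chosen probes are not a backing, so the expectation of $w_j(C')$ is less than $\beta/(2s)$. By Markov's inequality, $w_j(C')\le\beta/s$ with probability at least $1/2$, and then $j$ is unstable. The expected number of unstable units is at least $(d+1)/(8s)>k$, again a contradiction. ∎

The three lemmas together give the convergence bound.

**Theorem 4.** *Let a Hopfield net with arbitrary real weights have $S$ units, of which $s$ are weak, and contention $k\ge1$. Then $s\le4k$, and every run has fewer than*
$$2^s\,(10S^3)^{(4k+s+1)(8ks+1)}=S^{O(k^3)}$$
*steps. If there are no weak units, every run has fewer than $(10S^3)^{4k+1}$ steps.*

### The symmetric simulation

We now build long computations with little contention. As in [13], a clock and a sequencer wait for each other. Our clock counts in a large base, and each digit adds only one to the contention. We use the standard device of rapidly decreasing weights to make symmetric connections act in one direction (see [14]).

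Fix $q\ge1$ and an odd $L\ge3$. There are $q+1$ *chains* of $\pm1$-valued units. Chain $\ell\le q$ is
$$c_1^\ell,\ e_1^\ell,\ \dots,\ c_L^\ell,\ e_L^\ell,\ c_{L+1}^\ell,$$
and chain $q+1$ is $c_1,e_1,\dots,c_n,e_n,c_{n+1}$. We call the $c$'s *command units* and the $e$'s *wait units*. The last unit of chain $\ell$ is also written $\mathit{done}^\ell$. The chains have *drives*
$$A^1=1,\qquad A^{\ell+1}=c_1^\ell-c_2^\ell+\dots+c_L^\ell .$$
Each drive is an odd integer of magnitude at most $L$. The *head* of a chain is its first unit, if any, whose state differs from the sign of its drive.

**Chain connections.** For a unit $v$ with $\pi_v$ predecessors in chain $\ell$, let $F_v$ be $A^\ell$ plus $L$ times the sum of their states. If $v$ has state $-\sigma$, then
$$\sigma F_v\ge L\pi_v+1\ \text{ if $v$ is the head},\qquad \sigma F_v\le L\pi_v-1\ \text{ otherwise}. \tag{4}$$
List the units chain by chain, and give the $i$th unit the scale $\lambda_v=\lambda^i$, for a small $\lambda>0$. Realize each term of $\lambda_vF_v$ by a symmetric connection, or by the threshold if the term is constant.

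**Data connections.** Put $G_p=c_1+\dots+c_p-c_{p+1}$. *Window* $(p,\sigma)$ is open if $\sigma G_p=p+1$. Otherwise $\sigma G_p\le p-1$. At most one window is open in any configuration. For a small $\delta>0$, unit $y_p^\sigma$ has the form
$$\delta\bigl(2W\sigma G_p+H_p^\sigma+\tilde H_p^\sigma-Wy_p^{-\sigma}\bigr),\qquad 
\tilde H_p^\sigma=\sum_{j>p}u_{jp}y_j^\sigma+\sum_{j<p}u_{jp}y_j^{-\sigma}.$$
Its rising level is $\delta(2W(p+1)+\eta_p)$ and its falling level is $-2\delta Wp$. The terms $\tilde H$ are exactly those needed to make the connections among data units symmetric. The connections to the command units are made symmetric as well.

Since $|H_p^\sigma+\tilde H_p^\sigma|+|\eta_p|<W$, unit $y_p^\sigma$ behaves as follows.

- If it is on, it is unstable exactly when window $(p,-\sigma)$ is open.
- If it is off, it can be unstable only when window $(p,\sigma)$ is open and $y_p^{-\sigma}=0$. If in that case $\tilde H_p^\sigma=0$, it is unstable exactly when $H_p^\sigma>\eta_p$.

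These statements rest on strict inequalities, so they survive a small perturbation. They imply that at most one data unit is unstable in any configuration.

**Acknowledgements.** Each wait unit $v$ receives a further input $\varepsilon Z_v$ through symmetric connections, and has an offset $\kappa_v$:
$$\begin{aligned}
v=e_i^\ell\ (\ell\le q):&\quad Z_v=(-1)^{i+1}\mathit{done}^{\ell+1},&&\kappa_v=0,\\
v=e_p:&\quad Z_v=(Wy_p^+-H_p^+)-(Wy_p^--H_p^-),&&\kappa_v=-\eta_p.
\end{aligned}$$
Let $\rho_v$ be the total weight joining $v$ to the later units of its own chain. The self-connections are
$$h_v=\begin{cases}\lambda_v(L\pi_v+\tfrac34)&\text{for command units},\\ \lambda_v(L\pi_v+1)-\rho_v+\varepsilon\kappa_v&\text{for wait units}.\end{cases}$$

Choose $\lambda$, then $\delta$, then $\varepsilon>0$ small enough that the following hold. At each chain unit $v$, the connections to other units that are not part of $\lambda_vF_v$ have total magnitude below $\lambda_v/8$. At each wait unit, $|\varepsilon\kappa_v|<\lambda_v/8$. The behavior of the data units described above is preserved.

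Then $h_v\ge\lambda_v(L\pi_v+\frac34)$ at every chain unit. By (4), only heads can be unstable, and a command unit that is a head is unstable. The contention is therefore at most $q+2$.

Suppose next that a wait unit $v$ is the head, that its drive is exactly $\sigma$, and that the later units of its chain have state $-\sigma$. Then $\sigma f_v=\lambda_v(L\pi_v+1)-\rho_v+\varepsilon\sigma Z_v$. Hence
$$v\text{ is unstable}\iff\sigma Z_v>\kappa_v. \tag{5}$$

**The computation.** Start with all chain units at $-1$, with $y^-=x$ and $y^+=0$. We prove the following by downward induction on $\ell$.

*Suppose that chains $\ell,\dots,q+1$ are entirely in state $-\sigma$, that $y^\sigma=0$, and that $A^\ell=\sigma$. Suppose also that the earlier chains remain stable until $\mathit{done}^\ell$ changes. Then, with one unstable unit at a time, the network performs $L^{q+1-\ell}$ alternating passes, of which the first and last are $\sigma$-passes. It finishes by changing $\mathit{done}^\ell$, and chains $\ell,\dots,q+1$ are then entirely in state $\sigma$.*

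Let $\ell=q+1$. When $c_p$ changes to $\sigma$, window $(p,\sigma)$ opens. At this point $y_j^{-\sigma}=0$ for $j<p$, and $y_j^\sigma=0$ for $j\ge p$. Thus $\tilde H_p^\sigma=H_p^{-\sigma}=0$, and (5) says that $e_p$ is unstable exactly when
$$W(y_p^\sigma-y_p^{-\sigma})>H_p^\sigma-\eta_p .$$
So $y_p^{-\sigma}$ first falls if it is on. Then $y_p^\sigma$ rises if $H_p^\sigma>\eta_p$. Only after this does $e_p$ change, followed by $c_{p+1}$. The result is one $\sigma$-pass.

Let $\ell\le q$. Initially the later chains have no heads, and no window is open. Once $c_1^\ell,\dots,c_i^\ell$ have changed, where $i\le L$, we have $A^{\ell+1}=(-1)^{i+1}\sigma$. This is opposite to the common state of the later chains. By (5), $e_i^\ell$ is stable until $\mathit{done}^{\ell+1}$ takes this value, so the induction hypothesis applies. After it, $e_i^\ell$ and $c_{i+1}^\ell$ change. Since $L$ is odd, all the chains end in state $\sigma$. This completes the induction, and the case $\ell=1$ describes the whole computation.

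**Theorem 5.** *Let $N$ have $n$ units and no self-connections, let $q\ge1$, and let $L\ge3$ be odd. There is a Hopfield net with $4n+1+q(2L+1)$ units, no weak units, and contention at most $q+2$ that, from the initial configuration above, simulates $L^q$ sweeps of $N$ and halts. It uses at most $(4n+5)L^q$ steps, and before each of them exactly one unit is unstable.*

*Proof.* Only the step count and the absence of weak units remain to be checked. A pass takes at most $4n+1$ steps outside the first $q$ chains. Those chains contribute $(2L+1)(L^q-1)/(L-1)<4L^q$ steps in all.

At a chain unit, no connection to another unit exceeds $\lambda_v\max(1,L\pi_v)$ in magnitude, and this is less than $2h_v$. At a data unit, the two levels differ by more than $5\delta W$, while no coefficient of the form exceeds $2\delta W$ in magnitude. So all units are strong. ∎

For $k\ge3$, taking $q=k-2$ simulates at least $t$ sweeps with $4n+O(kt^{1/(k-2)})$ units. Taking $L=3$ gives $4n+1+7\lceil\log_3t\rceil$ units for $t\geq2$, compared with $6n+8\log_2t+8\log_2n+10$ in [13]. Our weights, however, range over exponentially many multiples of the smallest one.

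### Consequences

Take $n=1$, $q=k-2$ and $L=\Theta(S/k)$ in Theorem 5, and pad the network with isolated units that are never unstable. Comparison with Theorem 4 gives:

**Corollary 1.** *For large $S$ and $3\le k\le\sqrt S$, the maximum length of a run in Hopfield nets with $S$ units and contention at most $k$ lies between $S^{\Omega(k)}$ and $S^{O(k^3)}$. For nets without weak units it is $S^{\Theta(k)}$.*

Say that $N'$ simulates a computation of $N$ *step by step* if, under some decoding map, a run of $N'$ passes through all configurations of that computation. There are symmetric networks without self-connections whose cyclic computations visit $2^{\Omega(n)}$ distinct configurations [2, 6, 18]. Theorems 3 and 4 therefore limit any strengthening of Orponen's symmetric simulation, whatever encoding it uses.

**Corollary 2.** *A commutative Hopfield net that simulates such a computation step by step has $2^{\Omega(n)}$ units. A polynomial-size Hopfield net that does so has contention $\Omega((n/\log n)^{1/3})$. If it has no weak units, it has contention $\Omega(n/\log n)$, and this order is attained.*

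For the last assertion, use Theorem 5 with $L=\Theta(n)$ and $q=\lceil n/\log_2L\rceil$.

Finally, consider language recognition by nonuniform families of networks. The input is placed in designated units, and the other units start in fixed states. Every run from there must be finite, and every maximal run must end with the answer in a designated unit.

**Corollary 3.** *Polynomial-size families recognize exactly the following classes.*

1. *Asymmetric nets of contention 1, or of any larger contention, recognize PSPACE/poly.*
2. *Hopfield nets of bounded contention recognize P/poly.*
3. *Hopfield nets of polylogarithmic contention recognize the languages decidable with polynomial advice in simultaneous polynomial space and quasipolynomial time.*

*Proof.* The weights and thresholds that realize given update rules are the solutions of a linear system with coefficients $0,\pm1$. This remains true when symmetry and $h_i\ge0$ are imposed. They can therefore be taken to be integers of polynomial length. A machine given the network as advice follows one run in polynomial space, with polynomial time per step. With Theorem 4 this proves the upper bounds.

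Conversely, one step of a polynomial-space machine with fixed advice is computed by a polynomial-size circuit. Let $N$ consist of its gates in topological order, followed by units that hold the machine configuration and copy the circuit's outputs. This network has no self-connections, and one sweep performs one machine step. We let halting configurations persist. For (1), apply Theorem 1 with the termination signal. For (2), apply Theorem 5 with $q=1$ and polynomial $L$. For (3), apply it with $L=3$ and polylogarithmic $q$. ∎

## 5 Conclusion

Symmetric and asymmetric threshold logic networks of polynomial size are equally powerful when self-sequencing is required only along the intended computations. When the number of unstable units is bounded in all configurations, asymmetric nets keep their full power, while Hopfield nets converge in polynomial time.

We have not determined the exact exponent in the presence of weak units. In particular, it is open whether the bound $S^{O(k)}$ holds for all Hopfield nets of contention $k$. It is also open what polynomial-size Hopfield nets can compute if only the final state is required to be independent of the update order, from every initial configuration.
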